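# When can discretization issues for nonlinear eigenvalue problems be avoided?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretizing a nonlinear eigenvalue problem can create spurious eigenvalues and lose true ones, and the usual response is to look for better approximation spaces. We determine when such spaces exist. For a holomorphic operator function on a separable Hilbert space that is Fredholm of index zero on a compact set $K$, we prove a dichotomy. Either no Petrov–Galerkin scheme is regular on $K$, which is the standard stability condition for spectral convergence, or every convergent sequence of approximation spaces can be enlarged to a regular scheme by a bounded factor in dimension. The second alternative holds exactly when some finite matrix, built from the scalar functions in the noncompact part of the problem, is invertible on $K$. This is always so for quadratic problems and for elliptic differential problems. For rational problems, the only obstruction is a sum rule for eigenvalues. The obstruction does occur: we construct a cubic problem with empty spectrum for which every linear discretization, of every size, has an eigenvalue in the disc $|z+3/2|\le 3/2$.

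## 1. Introduction

An infinite-dimensional nonlinear eigenvalue problem (NEP) is usually solved by replacing it with a matrix NEP. Colbrook and Townsend [5] showed on standard benchmarks that this step can introduce spurious eigenvalues, hide true ones, and distort multiplicities. Their remedy is to postpone discretization and never form the matrix NEP. For one example they also observe that another discretization behaves better, while cautioning that such a change comes with no guarantee. This leaves a basic question. Are the failures always due to a poor choice of discretization, or are there NEPs for which no good choice exists?

In this paper, we answer this question for problems of the form
$$T(\lambda)x=0,\qquad T:\Omega\to\mathcal B(\mathcal H)\ \text{holomorphic},$$
where $\Omega\subset\mathbb C$ is open and $\mathcal H$ is a separable infinite-dimensional complex Hilbert space. Operators between two such spaces take this form after a unitary identification. That includes the closed operators of [5], whose fixed domain carries the graph norm. We seek eigenvalues in a nonempty compact set $K\subset\Omega$ on which $T$ is Fredholm of index zero. A Petrov–Galerkin scheme produces matrix NEPs from trial and test spaces that have equal dimension and do not depend on $\lambda$.

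The convergence theory of Vainikko [20] and Karma [13] rests on a stability hypothesis called regularity. It is automatic for Galerkin schemes when $T$ is coercive up to a compact perturbation, and Halla [10] gives a sufficient condition beyond that case. These results analyze given spaces and do not say whether suitable spaces exist. For linear problems, the limits of Galerkin spectra are studied in [3, 15]. For a single invertible operator, the image of the trial space is a stable test space [6], but for an NEP this image moves with $\lambda$. Collecting all the images gives a rectangular problem. The general algorithms of [4, 5] use contour integrals or rectangular truncations, and so bypass the question.

**Table 1.** *Existence of a regular scheme on a compact set where $T$ is Fredholm of index zero.*

| Problem | Does a regular scheme exist? | Result |
|---|---|---|
| Holomorphic | Exactly when a finite matrix test is passed | Theorem 3.1 |
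| Rational | Unless a sum rule forbids it | Theorem 3.3 |
| Elliptic differential | Always | Section 4.1 |
| Quadratic | Always, but trial and test spaces may have to differ | Corollary 3.4, Theorem 4.3 |
| Cubic | Not always | Theorem 4.2 |

The results are summarized in Table 1. There are three main findings.

- **A criterion.** We attach to $T$ a space $E(T)$ of scalar functions that records how its noncompact part depends on $\lambda$. A regular scheme exists if and only if some square matrix with entries in $E(T)$ is invertible on $K$. No other feature of $T$ matters.
- **Repair at bounded cost.** If one regular scheme exists, then any convergent approximation spaces can be enlarged to a regular scheme. Their approximation power is retained, and their dimension grows by a bounded factor.
- **Unavoidable pollution.** There is a cubic NEP with no spectrum whose linear discretizations all have an eigenvalue in a fixed disc.

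The proofs borrow Whitehead's factorization from algebraic $K$-theory, Higman's linearization trick [12], and Stolzenberg's theorem on hulls of curves [18]. The obstruction is related to Fabre's discovery, by means of generalized Jacobians, that a proper piece of a singular algebraic curve can meet every hypersurface (see [7] and [11, Thm. 8.1]).

Section 2 develops the tools. Section 3 proves the dichotomy and describes the obstruction, and Section 4 gives three examples. We discuss limitations and open questions in Section 5.

## 2. Tools for building discretizations

A *matrix over* a function space is a finite matrix with entries in that space. We write $\|B\|_e$ for the distance from $B$ to the compact operators, which is its norm in the Calkin algebra. Recall that
$$\|B\|_e=\sup\limsup_k\|Bx_k\|=\sup\limsup_k|\langle Bx_k,y_k\rangle|,\tag{2.1}$$
where the suprema are over weakly null sequences in the unit ball.

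### 2.1. Regular schemes

A *scheme* is a sequence of subspaces $X_n,Y_n\subset\mathcal H$, with $\dim X_n=\dim Y_n<\infty$, whose orthogonal projections converge strongly to $I$. It is a *Galerkin* scheme if $X_n=Y_n$. The discrete problem is $T_n(z)=Q_nT(z)|_{X_n}$, where $Q_n$ is the orthogonal projection onto $Y_n$.

Call a weakly null sequence of unit vectors $x_k\in X_{n_k}$, with $n_k\to\infty$, an *escaping sequence*. Set
$$\beta_T(z)=\inf\ \liminf_k\|T_{n_k}(z)x_k\|,$$
with the infimum over escaping sequences. The scheme is *regular on $K$* if $\beta_T>0$ on $K$. By a diagonal argument, $\beta_T(z)=0$ if and only if $T_{n_k}(z)x_k\to0$ for some escaping sequence. Subtracting weak limits shows that our definition is the usual one: a bounded sequence $x_n\in X_n$ is relatively compact whenever $T_n(z)x_n$ is.

Consider a connected open set on which $T$ is Fredholm and not everywhere singular. There, a regular scheme has neither spectral pollution nor spectral invisibility, and it preserves algebraic multiplicities. Its eigenvalue errors are controlled by how well $X_n$ and $Y_n$ approximate the right and left generalized eigenvectors [13]. Our proofs need only the following fact.

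**Lemma 2.1.** *Let a scheme be regular for $T$ on $K$. There is an $\epsilon>0$ with the following property. If $A$ is continuous and invertible on $K$, and $\|T-A\|_e\le\epsilon$ on $K$, then $Q_nA|_{X_n}$ is invertible throughout $K$ for all large $n$.*

*Proof.* By (2.1), $|\beta_T(z)-\beta_A(z')|\le\|T(z)-A(z')\|_e$ for any $A$. Thus $\beta_T$ is continuous, and any $\epsilon<\min_K\beta_T$ ensures $\beta_A>0$. Suppose $Q_{n_k}A(z_k)x_k=0$ for unit vectors $x_k\in X_{n_k}$ with $n_k\to\infty$. We may assume that $z_k\to z\in K$ and $x_k\rightharpoonup x$. Then $Q_{n_k}A(z)x_k\to0$, so $A(z)x=0$ and $x=0$. This contradicts $\beta_A(z)>0$. ∎

### 2.2. The essential function space

We say that $T$ *realizes* a matrix function $N$ if there are weakly null sequences of linear maps $V_k,W_k$, from fixed finite-dimensional spaces into $\mathcal H$, such that
$$W_k^*T(z)V_k\to N(z)\quad\text{locally uniformly in }\Omega.$$
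The *essential function space* $E(T)$ is the set of scalar functions that $T$ realizes. It is unchanged by holomorphic compact-valued perturbations. If $T=\sum_{j=1}^mf_jA_j$, then $E(T)\subset\operatorname{span}\{f_j\}$.

**Lemma 2.2.** *The set $E(T)$ is a vector space, and the following hold.*

1. *Given $f_1,\dots,f_m\in E(T)$ and $\rho>0$, there is a constant $c$ such that every square matrix $N=\sum f_jN_j$ with $\|N_j\|\le\rho$, of any size, is realized by maps whose singular values lie in $[1/2,c]$.*
2. *Given $\epsilon>0$, there are finitely many $f_j\in E(T)$ and $B_j\in\mathcal B(\mathcal H)$ with $\|T-\sum f_jB_j\|_e\le\epsilon$ on $K$. If $\dim E(T)<\infty$, we may take $\epsilon=0$ and any basis $f_j$.*

*Proof.* If $(V_k,W_k)$ realizes $N$ and $L,R$ are constant matrices, then $(V_kR,W_kL^*)$ realizes $LNR$. Suppose also that $(V_l',W_l')$ realizes $N'$. For fixed $k$, the products $W_k^*TV_l'$, $W_l'^*TV_k$, $V_k^*V_l'$ and $W_k^*W_l'$ tend to zero locally uniformly as $l\to\infty$. If $l=l(k)$ grows quickly enough, then $([V_k\ V_l'],[W_k\ W_l'])$ realizes $N\oplus N'$, and its Gram matrices are asymptotically block diagonal. In particular, $E(T)$ is a vector space.

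For part 1, the zero matrix is realized by weakly null isometries $V_k$ with $W_k=0$, and also with the roles reversed. Use these two realizations for the last two blocks of $\operatorname{diag}(f_1I,\dots,f_mI,0,0)$. Direct sums realize this matrix with asymptotic norm bounds independent of the size of $I$. Now multiply by $L=[N_1\cdots N_m\ I\ I]$ and $R=[I\cdots I]^T$. The last two blocks give the resulting maps an asymptotic lower bound of $1$. Discarding finitely many $k$ proves part 1.

For part 2, take an open set $G$ with $K\subset G\Subset\Omega$. Let $\mathcal E$ be the closure of $E(T)$ in the Bergman space of $G$. Choose an orthonormal basis $f_1,f_2,\dots$ of $\mathcal E$ from $E(T)$, and put $B_j=\int_GT\overline{f_j}$. Let $x_k,y_k$ be weakly null sequences in the unit ball. By Montel's theorem, every subsequence has a further subsequence along which $\langle Tx_k,y_k\rangle\to f\in E(T)$. The norm of $f$ in $\mathcal E$ is bounded in terms of $T$ and $G$, and
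$$\Big\langle\Big(T-\sum_{j\le m}f_jB_j\Big)x_k,y_k\Big\rangle\to f-\sum_{j\le m}\langle f,f_j\rangle_{\mathcal E}f_j .$$
The restriction map $\mathcal E\to C(K)$ is compact. Hence the right side is small on $K$ for large $m$, uniformly in $f$. It vanishes if $m=\dim\mathcal E$. Now apply (2.1). ∎

Part 1 lets us attach any matrix over $E(T)$ to a discretization by adding trial and test vectors. The next two subsections show which functions such attachments can produce.

### 2.3. Rational approximation on curves

Let $\varphi$ be a holomorphic map from a neighborhood of $K$ into $\mathbb C^m$, and put $\Xi=\varphi(K)$. Call $p/q$ *admissible* if $p$ is a polynomial on $\mathbb C^m$, possibly with operator coefficients, and $q$ is a scalar polynomial with no zero on $\Xi$.

We use Stolzenberg's theorem [18]: if $\Gamma\subset\mathbb C^m$ is a finite union of compact $C^1$ curves with polynomial hull $\widehat\Gamma$, then $\widehat\Gamma\setminus\Gamma$ is empty or a one-dimensional analytic subset of $\mathbb C^m\setminus\Gamma$. We also use Cartan's Theorem B, the Oka–Weil theorem, and two further standard facts [9, 19]. First, a complex curve without compact irreducible components is Stein and has the homotopy type of a graph. Second, a topologically trivial holomorphic vector bundle on a Stein space is holomorphically trivial.

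**Lemma 2.3.** *The set $\Xi$ has the following properties.*

1. *Every operator-valued function holomorphic near $\Xi$ is a uniform limit on $\Xi$ of admissible functions.*
2. *Every holomorphic vector bundle of constant finite rank near $\Xi$ is trivial on a smaller neighborhood.*
3. *Let $L$ be holomorphic near $\Xi$ and Fredholm of index zero on $\Xi$. There are an isometry $\iota:\mathbb C^r\to\mathcal H$ and an admissible matrix function $g$ such that $L+\iota g\iota^*$ is invertible on $\Xi$.*

*Proof.* We may assume that $\varphi$ is nowhere locally constant. Indeed, on a component where it is constant, keep one point $z_0$ of $K$ and add $(z-z_0,0,\dots,0)$ to $\varphi$. This does not change $\Xi$.

Cover $K$ by finitely many closed discs in the domain of $\varphi$. Let $K_0$ be their union and $\mathcal Y$ the polynomial hull of $\varphi(K_0)$. We first place $\mathcal Y$ inside a complex curve. Enlarge all radii by a small $t>0$, and let $\Gamma_t$ be the image of the boundary circles. The maximum principle gives $\mathcal Y\subset\widehat{\Gamma_t}$. Since the fibers of $\varphi$ are discrete, each $y\in\mathcal Y$ lies outside some $\Gamma_t$. By Stolzenberg's theorem, $\mathcal Y$ is contained in a complex curve near $y$. Moreover, $\mathcal Y$ has no isolated point. By the Oka–Weil theorem, such a point would lie in $\varphi(K_0)$, which has none.

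It follows that the smallest analytic germ $\mathcal Z_y$ containing the germ of $\mathcal Y$ at $y$ is one-dimensional. A small representative is smooth away from $y$. At a nearby $y'\in\mathcal Y\setminus\{y\}$, its germ is irreducible and contains $\mathcal Z_{y'}$, so it equals $\mathcal Z_{y'}$. Thus the $\mathcal Z_y$ form a section over $\mathcal Y$ of the sheaf of germs of analytic sets. Sections over compact sets extend to neighborhoods. Hence $\mathcal Y$ lies in a closed complex curve $\mathcal Z$ in some open set $O$. Since $\mathcal Y$ is polynomially convex, we can take $O$ to be Stein.

Next, given $w\notin\Xi$, we find a polynomial $p$ with $p(w)\notin p(\Xi)$. This is immediate if $w\notin\mathcal Y$. Otherwise, a generic affine function vanishing at $w$ defines a Cartier divisor on $\mathcal Z$ supported at $w$. Line bundles on $\mathcal Z$ are trivial, so some holomorphic function on $\mathcal Z$ vanishes only at $w$. Extend it to $O$ and approximate it on $\mathcal Y$ by a polynomial $p$.

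Thus $\Xi$ is rationally convex, and in particular has a basis of Stein neighborhoods. The rational Oka–Weil theorem gives part 1 for scalar functions. The general case follows because finite sums of scalar holomorphic functions times constant operators are dense under locally uniform convergence.

For part 2, the bundle is topologically trivial on the part of $\mathcal Z$ where it is defined. A continuous frame on $\Xi$ extends to a Stein neighborhood, where the bundle is then holomorphically trivial.

For part 3, compactness gives a finite-rank orthogonal projection $\Pi$ such that $(I-\Pi)L$ maps onto $\ker\Pi$ near $\Xi$. Because the index is zero, its kernels form a holomorphic bundle of rank equal to $\operatorname{rank}\Pi$. Let $e(w):\operatorname{ran}\Pi\to\mathcal H$ be a holomorphic frame. For a large finite-rank projection $\Pi'$, the matrix $\Pi'e$ has full column rank near $\Xi$. It therefore has a holomorphic left inverse on a Stein neighborhood. This gives a holomorphic $a(w):\mathcal H\to\operatorname{ran}\Pi$ with $ae=I$.

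The operator $(I-\Pi)L+a$ is injective and has index zero, so it is invertible. It differs from $L$ by the compact-valued function $a-\Pi L$. Approximate this difference uniformly on $\Xi$ by its compression to a finite-dimensional subspace, and then apply part 1. ∎

### 2.4. Linearization

Let $f=(f_1,\dots,f_m)^T$ and $s=(s_1,\dots,s_m)$ be holomorphic near $K$, with $sf=1$. Put $F=\operatorname{span}\{f_j\}$ and $h=fs$. Let $\mathcal R$ be the algebra of scalar admissible functions of the entries of $h$. Any element of $\mathcal R$ with no zero on $K$ is invertible in $\mathcal R$. We write $\mathcal RF=\{\sum r_jf_j:r_j\in\mathcal R\}$.

**Lemma 2.4.** *With this notation, the following hold.*

1. *There is a $u\in\mathcal RF$ with no zero on $K$ such that $f_j/u\in\mathcal R$ for all $j$.*
2. *Every matrix $g$ over $\mathcal RF$ can be written as*
$$g=B\Sigma(I-D\Sigma)^{-1}C,\tag{2.2}$$
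*where $B,C,D$ are matrices over $F$, $\Sigma$ is diagonal with diagonal entries among the $s_j$, and $I-D\Sigma$ is invertible on $K$.*

*Proof.* Each $h(z)$ is a rank-one idempotent. For matrices $w$ near $h(K)$, let $\pi(w)$ be the Riesz projection for the eigenvalue near $1$. Its range is a trivial line bundle by Lemma 2.3. Hence $\pi=ac$ for a holomorphic column $a$ and row $c$ with $ca=1$, so that $c\pi a=1$. Approximating these functions gives a column $a$ and a row $c$ over $\mathcal R$ such that $cha=(cf)(sa)$ has no zero on $K$. Take $u=cf$. Then $f/u=ha/(cha)$, which proves part 1.

For part 2, consider the functions $bM^{-1}c$, where $b,c$ are constant and $M$ is affine in $h$ and invertible on $K$. Any affine matrix $a$ is of this form, being a corner of the inverse of the first matrix below:
$$\begin{pmatrix}I&-a\\0&I\end{pmatrix},\qquad \begin{pmatrix}M_1&-c_1b_2\\0&M_2\end{pmatrix},\qquad \begin{pmatrix}M&c\\b&0\end{pmatrix}.$$
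The other two matrices show that the class is closed under products and under inverses that exist on $K$. Direct sums give closure under addition. The class therefore contains every matrix over $\mathcal R$. Consequently $g=bM^{-1}c$, with $b$ constant and $c$ now a matrix over $F$.

Since $1=\sum f_js_j$, we can write $I-M=\sum D_js_j$ with $D_j$ over $F$. Set
$$\Sigma=\operatorname{diag}(s_1I,\dots,s_mI),\quad J=[I\cdots I]^T,\quad D'=[D_1\cdots D_m],\quad B=[f_1b\cdots f_mb].$$
Then $M=I-D'\Sigma J$ and $b=B\Sigma J$. We have $\det(I-JD'\Sigma)=\det M$ and $JM^{-1}=(I-JD'\Sigma)^{-1}J$. Thus (2.2) holds with $D=JD'$ and $C=Jc$. ∎

## 3. Existence of regular discretizations

### 3.1. Setup

We can now state the dichotomy.

**Theorem 3.1.** *Let $T:\Omega\to\mathcal B(\mathcal H)$ be holomorphic, and Fredholm of index zero on a nonempty compact set $K\subset\Omega$. The following are equivalent.*

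- *(a) Some scheme is regular for $T$ on $K$.*
- *(b) Some square matrix over $E(T)$ is invertible throughout $K$.*
- *(c) Some homogeneous polynomial of positive degree in functions from $E(T)$ has no zero on $K$.*
- *(d) There is a constant $C=C(T,K)$ with the following property. For any finite-dimensional spaces $\mathcal H_n$ whose orthogonal projections converge strongly to $I$, there is a scheme, regular on $K$, with*
$$\mathcal H_n\subset X_n\cap Y_n,\qquad \dim X_n=\dim Y_n\le C\dim\mathcal H_n.$$

Clearly (d) implies (a), and taking a determinant shows that (b) implies (c).

That (c) implies (b) is a known matrix factorization argument (cf. [1]). Write the polynomial as $q=\sum_i\ell_i^d$, where the $\ell_i$ are linear forms. Let $\omega=e^{2\pi i/d}$. Kronecker products of clock and shift matrices give matrices $G_i$ with $G_i^d=I$ and $G_jG_i=\omega G_iG_j$ for $i<j$. Since $yx=\omega xy$ implies $(x+y)^d=x^d+y^d$, we obtain $(\sum\ell_iG_i)^d=qI$. Thus $\sum\ell_iG_i$ is invertible on $K$.

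It remains to prove that (a) implies (b) and that (b) implies (d).

### 3.2. Removing eigenvalues by finite-rank perturbations

We first remove the eigenvalues of a problem without changing its scalar functions. Stampfli [17] did this for $A-zI$ using compact perturbations of $A$.

**Proposition 3.2.** *Let $T_0=\sum_{j=1}^mf_jB_j$ be Fredholm of index zero on $K$, with each $f_j$ holomorphic near $K$. There are finite-rank operators $F_j$ such that $\sum f_j(B_j+F_j)$ is invertible on $K$.*

*Proof.* Put $L(w)=\sum w_jB_j$. Lemma 2.3(3), with $\varphi=f$, gives a holomorphic $T_1$ that is invertible near $K$ and differs from $T_0$ by finite rank. By Montel's theorem, there is an orthonormal sequence $e_k$ for which the limits
$$s_j=\lim_k\langle T_1^{-1}e_k,B_j^*e_k\rangle$$
exist locally uniformly near $K$. Then $s_j\in E(T_1^{-1})$ and $sf=\lim_k\langle T_0T_1^{-1}e_k,e_k\rangle=1$.

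Take $u$ from Lemma 2.4. Apply Lemma 2.3(3) to $L$ again, now with $\varphi=f/u$, and multiply by $u$. This gives a function $T_2=T_0+\iota g\iota^*$ that is invertible near $K$, with $g$ over $\mathcal RF$. Write $g$ as in (2.2). Since $T_2^{-1}-T_1^{-1}$ is compact-valued, Lemma 2.2 gives weakly null $V_k,W_k$ with $W_k^*T_2^{-1}V_k\to\Sigma$ uniformly on $K$.

Consider the following perturbation, which has the required form:
$$T_0+[\iota\ \ V_k]\begin{pmatrix}0&B\\-C&-D\end{pmatrix}[\iota\ \ W_k]^*.$$
Viewed as a finite-rank perturbation of $T_2$, it is invertible exactly when
$$I+\begin{pmatrix}-g&B\\-C&-D\end{pmatrix}[\iota\ \ W_k]^*\,T_2^{-1}\,[\iota\ \ V_k]$$
is invertible. With $\gamma=\iota^*T_2^{-1}\iota$, this matrix converges uniformly on $K$ to
$$\begin{pmatrix}I-g\gamma&B\Sigma\\-C\gamma&I-D\Sigma\end{pmatrix}.$$
By (2.2), the Schur complement of the lower right block is $I-g\gamma+g\gamma=I$. Hence any sufficiently large $k$ will do. ∎

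*Proof that (a) implies (b).* By Lemma 2.2, choose $T_0=\sum f_jB_j$, with $f_j\in E(T)$, close to $T$ in essential norm. We take it close enough to be Fredholm of index zero on $K$ and to meet the bound in Lemma 2.1. Proposition 3.2 turns it into an invertible $A=\sum f_jA_j$ at the same essential distance from $T$. For large $n$, the matrix of $Q_nA|_{X_n}$ is invertible on $K$, and its entries lie in $E(T)$. ∎

### 3.3. Repairing a given discretization

We now prove that (b) implies (d). The idea is to join a truncation of $T$ to a truncation of an approximate inverse, coupling the two only where they are cut off. We then reproduce the joined system with additional trial and test vectors.

**Step 1: An approximate inverse.** Let $\mu\ge1$ bound the norms of $T$ and of its inverse in the Calkin algebra on $K$. Fix $\epsilon>0$ with
$$2\epsilon(1+3\mu)^3<1.\tag{3.1}$$
Lemma 2.2 and Proposition 3.2 give $A=\sum f_jA_j$, with $f_j\in E(T)$, that is invertible and satisfies $\|T-A\|_e\le\epsilon$ on $K$. In particular, $\|A\|_e,\|A^{-1}\|_e\le2\mu$.

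Let $U$ be the matrix in (b). Append its entries to the list of $f_j$, with $A_j=0$, so that $U=\sum f_jU_j$. The functions
$$s_j=e_1^*U_jU^{-1}e_1\tag{3.2}$$
satisfy $sf=1$. Let $\mathcal R$ and $u$ be as in Lemma 2.4. Apply Lemma 2.3(1) to $(\sum w_jA_j)^{-1}$ with $\varphi=f/u$. It shows that $A^{-1}$ is a uniform limit on $K$ of finite sums
$$S=u^{-1}\sum_lr_lS_l,\qquad r_l\in\mathcal R,\quad S_l\in\mathcal B(\mathcal H).$$
Fix one that is invertible on $K$ and satisfies there
$$\|S\|_e\le3\mu,\qquad \|I-AS\|(1+\|A\|)+\|I-SA\|\le\epsilon.\tag{3.3}$$
None of these choices depends on the spaces $\mathcal H_n$.

**Step 2: A stable doubled system.** Define
$$\mathcal K_n=\mathcal H_n+\sum_jA_j\mathcal H_n+\sum_jA_j^*\mathcal H_n+\sum_{j,l}S_lA_j\mathcal H_n.$$
Its dimension is at most a fixed multiple of $\dim\mathcal H_n$. Let $P_n$ be the orthogonal projection onto $\mathcal K_n$, and write $[B]_n=P_nB|_{\mathcal K_n}$. Put
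$$\Delta_n=[A(I-P_n)S]_n,\qquad\Delta_n'=[S(I-P_n)A]_n,$$
$$G_n=\begin{pmatrix}[T]_n+\Delta_n[A]_n&-\Delta_n\\ \Delta_n'&[S]_n\end{pmatrix}.$$

*Claim. Fix $z\in K$. Suppose that, along a subsequence, $v_n=(x_n,y_n)\in\mathcal K_n^2$ is bounded, $x_n\rightharpoonup0$, and $G_n(z)v_n\to0$. Then $v_n\to0$.*

Since $P_n\to I$ strongly, products of the $P_n$ and fixed operators preserve weakly null sequences. The second row of $G_n$ therefore gives $Sy=0$ for every weak limit point $y$ of $y_n$. Hence $v_n\rightharpoonup0$.

Now consider Whitehead's product
$$\Phi_n=\begin{pmatrix}I&[A]_n\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-[S]_n&I\end{pmatrix}\begin{pmatrix}I&[A]_n\\0&I\end{pmatrix}\begin{pmatrix}0&-I\\I&0\end{pmatrix}.$$
By (2.1), the inverse of each triangular factor increases the limit superior of the norms of a weakly null sequence by a factor of at most $1+3\mu$. Multiplying out gives
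$$G_n-\Phi_n=\begin{pmatrix}[T-A]_n-[I-AS]_n[A]_n&[I-AS]_n\\-[I-SA]_n&0\end{pmatrix}.$$
Using (2.1), (3.3) and $G_nv_n\to0$, we find
$$\limsup\|v_n\|\le(1+3\mu)^3\limsup\|\Phi_nv_n\|\le2\epsilon(1+3\mu)^3\limsup\|v_n\|.$$
The claim follows from (3.1).

**Step 3: Returning to the functions in $E(T)$.** Expanding $A$ and $S$, we can write
$$G_n':=\begin{pmatrix}I&0\\0&uI\end{pmatrix}G_n\begin{pmatrix}I&0\\0&uI\end{pmatrix}=([T]_n\oplus0)+\sum_{i=1}^pg_iR_{n,i}.\tag{3.4}$$
The $g_i\in\mathcal RF$ run through the fixed functions $f_jr_l$, $ur_l$ and $f_jf_{j'}r_l/u$. The operators $R_{n,i}$ do not depend on $z$ and are bounded uniformly in $n$.

Each term in the first column of $R_{n,i}$ ends in $(I-P_n)A_j$ or $(I-P_n)S_lP_nA_j$. Each term in the first row begins with $P_nA_j(I-P_n)$. By the definition of $\mathcal K_n$, both $R_{n,i}$ and $R_{n,i}^*$ vanish on $\mathcal H_n\oplus0$. We may therefore regard $R_{n,i}$ as an operator on
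$$\mathcal L_n=(\mathcal K_n\ominus\mathcal H_n)\oplus\mathcal K_n.$$
Let $\Pi_n:\mathcal K_n^2\to\mathcal L_n$ be the orthogonal projection.

Write each $g_i$ as in (2.2). By (3.2), $\Sigma=\alpha\widehat U^{-1}\eta$, where $\alpha,\eta$ are constant and $\widehat U$ is a direct sum of copies of $U$. Then
$$g_i=(B\alpha)(\widehat U-\eta D\alpha)^{-1}(\eta C)=:b_iM_i^{-1}c_i.$$
The matrices $b_i,M_i,c_i$ are over $F$. Moreover, $\det M_i=\det\widehat U\det(I-D\Sigma)$ has no zero on $K$. Set
$$\mathbf B_n=[b_1\otimes R_{n,1}\ \cdots\ b_p\otimes R_{n,p}],\qquad \mathbf M_n=\bigoplus_iM_i\otimes I,\qquad \mathbf C_n=\operatorname{col}(c_i\otimes I).$$
Then $\mathbf B_n\mathbf M_n^{-1}\mathbf C_n=\sum g_iR_{n,i}$, and $\mathbf M_n^{-1}$ is uniformly bounded on $K$. Here $\mathbf M_n$ acts on $\mathcal L_n^\nu$, where $\nu$ is the total size of the $M_i$.

**Step 4: The trial and test spaces.** Apply Lemma 2.2(1) to
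$$N_n=\begin{pmatrix}0&-\mathbf B_n\\ \mathbf C_n&\mathbf M_n\end{pmatrix}.$$
For each $n$, take a sufficiently late term of the realizing sequence and multiply it by $I-P_n$. We obtain maps $V_n,W_n:\mathcal L_n\oplus\mathcal L_n^\nu\to\mathcal K_n^\perp$ with singular values in $[1/3,c]$, where $c$ is independent of $n$, such that on $K$
$$\|W_n^*TV_n-N_n\|+\|P_nTV_n\|+\|W_n^*TP_n\|\le1/n.$$
For $v=(x,y)\in\mathcal K_n^2$ and $\xi\in\mathcal L_n^\nu$, define
$$\mathcal V_n(v,\xi)=x+V_n(\Pi_nv,\xi),\qquad \mathcal W_n(v,\xi)=x+W_n(\Pi_nv,\xi).$$
Both sums are orthogonal, and $\|\Pi_nv\|\ge\|y\|$. Thus these maps are uniformly bounded above and below. Let $X_n$ and $Y_n$ be their ranges. They have the same dimension, which is at most $2(1+\nu)\dim\mathcal K_n$. Both contain $\mathcal H_n$, because $\Pi_n(x,0)=0$ for $x\in\mathcal H_n$. By construction,
$$\mathcal W_n^*T\mathcal V_n=\begin{pmatrix}[T]_n\oplus0&-\Pi_n^*\mathbf B_n\\ \mathbf C_n\Pi_n&\mathbf M_n\end{pmatrix}+\mathcal O(1/n).\tag{3.5}$$

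Suppose that the scheme is not regular at some $z\in K$. Along a subsequence, there are weakly null unit vectors $w_n=\mathcal V_n(v_n,\xi_n)$ with $Q_nT(z)w_n\to0$. The coordinates $v_n=(x_n,y_n)$ and $\xi_n$ are bounded, and $x_n=P_nw_n\rightharpoonup0$. Since $\mathcal W_n^*T(z)w_n\to0$, the second row of (3.5) gives
$$\xi_n=-\mathbf M_n^{-1}\mathbf C_n\Pi_nv_n+o(1).$$
The first row and (3.4) then give $G_n'v_n\to0$. The claim, applied to $(x_n,u(z)y_n)$, shows that $v_n\to0$. Hence $\xi_n\to0$ and $w_n\to0$, a contradiction. This completes the proof of Theorem 3.1. ∎

### 3.4. Sum rules and interpretation

Theorem 3.1 reduces the existence of a regular scheme to a question about scalar functions. We now identify the obstruction when these functions are algebraically related.

Suppose that $E(T)$ has a basis $f_0,\dots,f_m$ with $m\ge1$. These functions have no common zero on $K$, by Lemma 2.2(2) and because $T(z)$ is not compact. Assume that $f=[f_0:\cdots:f_m]$ maps $K$ into an irreducible algebraic curve $\mathcal C\subset\mathbb P^m$. This is automatic when the $f_j$ are rational.

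Let $\mathcal C^\circ$ be the smooth part of $\mathcal C$. A *sum rule* is a nonconstant real harmonic function $\psi$ on $\mathcal C^\circ$ such that
$$\sum_{\lambda\in\mathcal C,\ q(\lambda)=0}\psi(\lambda)=0$$
for every homogeneous polynomial $q$ whose zeros on $\mathcal C$ are finite in number and lie in $\mathcal C^\circ$. Zeros are counted with multiplicity. When $q$ is a determinant, this is an identity for the eigenvalues of a matrix NEP.

**Theorem 3.3.** *Under these assumptions and those of Theorem 3.1, no scheme is regular on $K$ if and only if some sum rule is positive on $\mathcal C^\circ\setminus f(K)$. In particular, a regular scheme exists whenever $\mathcal C$ is smooth.*

*Proof.* Put $D=\mathcal C^\circ\setminus f(K)$. This open set is nonempty. To see this, write $T=L(f_0,\dots,f_m)$ modulo compact operators, with $L$ linear. If $f(K)=\mathcal C$, each $w_jL(w)^{-1}$ is a holomorphic function from $\mathcal C$ to the Calkin algebra, and so is constant. Each $w_j$ vanishes somewhere on $\mathcal C$, so all these constants are zero, which is impossible.

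Suppose that a sum rule is positive on $D$ and that (c) holds. Perturb the polynomial in (c) so that it also avoids the singular points. All its zeros then lie in $D$, contradicting the sum rule.

For the converse, we use the generalized Jacobian $J$, the group of degree-zero line bundles on $\mathcal C$, written additively [16]. It is a connected commutative complex Lie group. The Abel map is holomorphic on $\mathcal C^\circ$, and the sum of $\dim J$ copies of it is dominant. Let $d=\deg\mathcal C$ and define
$$\alpha(\lambda)=\mathcal O_{\mathcal C}(d\lambda)\otimes\mathcal O_{\mathcal C}(-1)\in J.$$
Up to a translation, this is $d$ times the Abel map. Hence the semigroup $\mathcal S$ of nonempty sums of elements of $\alpha(D)$ has an interior point $\sigma_0$. Also, $\alpha$ sums to zero over the zeros of any $q$ as above.

Suppose that some nonzero continuous homomorphism $\chi:J\to\mathbb R$ is nonnegative on $\mathcal S$. Then $\psi=\chi\circ\alpha$ is harmonic, and it is nonconstant by dominance. It is therefore a sum rule, and it is positive on $D$ by the minimum principle.

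Otherwise, write $J=\mathbb T^a\times\mathbb R^b$ as a real Lie group. The projection of $\mathcal S$ to $\mathbb R^b$ lies in no half-space through the origin, so it generates $\mathbb R^b$ as a convex cone. Thus there are finitely many $\sigma_i\in\mathcal S$ and $t_i\ge0$ for which
$$\tau_k=k\sigma_0+\sum_i\lfloor kt_i\rfloor\sigma_i$$
remains in a compact set. For suitable $k<l$, the difference $\delta=\tau_l-\tau_k$ is so close to zero that $\sigma_0-\delta\in\mathcal S$. Now $\delta$ is a sum of elements of $\mathcal S$, one of which is $\sigma_0$. Replacing that term with $\sigma_0-\delta$ shows that $0\in\mathcal S$.

Consequently $\sum_{j=1}^r\alpha(\lambda_j)=0$ for some $\lambda_j\in D$. This means that a section of $\mathcal O_{\mathcal C}(r)$ vanishes only at the $\lambda_j$. By Serre's vanishing theorem, a high power of this section is the restriction of a homogeneous polynomial. So (c) holds.

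Finally, a smooth projective curve carries no nonconstant harmonic function. ∎

For problems of low degree there is no obstruction.

**Corollary 3.4.** *Under the assumptions of Theorem 3.1, statement (d) holds if $\dim E(T)\le2$. It also holds if $T$ is an operator polynomial of degree at most two plus a holomorphic compact-valued function.*

*Proof.* The functions in $E(T)$ have no common zero on $K$, which settles the case $\dim E(T)\le1$. If the dimension is two, write $T=f_1B_1+f_2B_2$ modulo compact operators. Spectra in the Calkin algebra are nonempty, so some combination $a_1B_1+a_2B_2$ with $a\ne0$ is not Fredholm. Hence $a_2f_1-a_1f_2$ has no zero on $K$. For the last statement, $E(T)\subset\operatorname{span}\{1,z,z^2\}$, so either $\dim E(T)\le2$ or $1\in E(T)$. ∎

## 4. Three examples on the limits of discretization

### 4.1. Example 1: Elliptic problems can be repaired

Let $T(z)$ be a boundary value problem for a square system of order $r$, acting from a closed subspace of $H^r$ that contains the test functions into $L^2$ together with a space of boundary data. Assume that $T$ is holomorphic, and Fredholm of index zero on $K$. Assume also that the coefficients are continuous near one interior point $x_0$, and that the system is elliptic at $x_0$ for every $z\in K$.

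Fix $\xi\neq0$. Let $\chi_k$ be a smooth bump centered at $x_0$, scaled to width $k^{-1/2}$ and normalized in $L^2$. The maps
$$V_k\eta=k^{-r}e^{ik\xi\cdot x}\chi_k\eta,\qquad W_k\eta=e^{ik\xi\cdot x}\chi_k\eta$$
are weakly null in $H^r$ and $L^2$, respectively. They realize the principal symbol at $(x_0,\xi)$, which is invertible on $K$. Thus (b) holds, and any convergent approximation spaces can be repaired.

Coercivity is not needed. Sign changes in the coefficients elsewhere and eigenvalue-dependent boundary conditions matter only through the Fredholm assumption. Modulated bumps of increasing width give the same conclusion for banded block Toeplitz operators, with a value of the symbol as the matrix in (b).

### 4.2. Example 2: A cubic problem that always pollutes

In finite dimensions, the trace prevents the identity from being a sum of nilpotent matrices. It is known that this fails in infinite dimensions [8, 14], and related failures of trace arguments occur for logarithmic residues [2]. We need the following explicit version.

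**Lemma 4.1.** *There are nilpotent $N_1,N_2,N_3\in\mathcal B(\mathcal H)$ with $N_1+N_2+N_3=I$ and $\|N_1\|\le1/2$.*

*Proof.* Take an orthonormal basis $\{a_k,b_k:k\ge1\}$ and partition it into the triples $(a_k,b_{2k-1},b_{2k})$. On each triple, let $N_1$ act by
$$\begin{pmatrix}4&-2&-2\\4&-2&-2\\4&-2&-2\end{pmatrix}.$$
Then $N_1^2=0$. The compression of $I-N_1$ to the plane spanned by $a_k,b_k$ has trace zero. It therefore has zero diagonal in some orthonormal basis of that plane.

In the resulting basis of $\mathcal H$, the operator $I-N_1$ has zero diagonal. Each plane is coupled to at most four others, so each basis vector is coupled to at most nine others. Color the basis with ten colors so that coupled vectors have different colors, and let $\Pi_1,\dots,\Pi_{10}$ project onto the color classes. Then $\Pi_i(I-N_1)\Pi_i=0$. The operators
$$N_2=\sum_{i<j}\Pi_i(I-N_1)\Pi_j,\qquad N_3=\sum_{i>j}\Pi_i(I-N_1)\Pi_j$$
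are nilpotent and sum to $I-N_1$.

Finally, let $\Pi$ be the orthogonal projection onto $\ker N_1$. Conjugating all three operators by $t\Pi+(I-\Pi)$ replaces $N_1$ with $tN_1$. Take $t>0$ small. ∎

A *linear discretization* of $T$ is a matrix function $T_n(z)=\Psi(T(z))$, where $\Psi$ is any linear map into the $n\times n$ matrices. This includes Galerkin, Petrov–Galerkin and collocation methods. No stability or consistency is assumed.

**Theorem 4.2.** *The cubic operator polynomial*
$$T(z)=(I+zN_1)(I+zN_2)(I+zN_3)$$
*is invertible for every $z\in\mathbb C$. Every linear discretization $T_n$, of any size $n\ge1$, is singular at some point of the disc $|z+3/2|\le3/2$. If $T_n$ is invertible for $|z|<\delta$, where $\delta>0$, then it has at least $\delta n/2$ eigenvalues in $|z|\le6$, counted with multiplicity.*

*Proof.* Each factor has a polynomial inverse. Since $T(0)=T'(0)=I$, linearity gives $T_n(0)=T_n'(0)$. If this matrix is singular, then $z=0$ is the required point. Otherwise, let $\lambda_j$ be the zeros of $\det T_n$, of which there are at most $3n$. The logarithmic derivative at zero gives
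$$-\sum_j\frac1{\lambda_j}=\operatorname{Trace}\big(T_n(0)^{-1}T_n'(0)\big)=n.$$
Hence $\operatorname{Re}(1/\lambda_j)\le-1/3$ for some $j$, which places $\lambda_j$ in the stated disc. The zeros with $|\lambda_j|>6$ contribute at most $n/2$ to the sum in absolute value. Each remaining zero contributes at most $1/\delta$, which proves the last statement. ∎

For Galerkin discretizations, $\delta$ can be chosen independently of the space, because $\|T(z)-I\|<1$ near zero. A fixed proportion of the computed eigenvalues then stays in $|z|\le6$, and all of them are spurious. In the one-dimensional acoustic example of [5], the spectrum is also empty, but the spurious eigenvalues slowly leave every bounded set. Here no refinement can make them leave.

This example lies on the negative side of Theorem 3.3. We have $E(T)\subset\operatorname{span}\{1+z,z^2,z^3\}$, and Corollary 3.4 and Lemma 2.1 force equality. The curve $\mathcal C$ is a cubic with a cusp at $z=0$, and the sum rule is $\psi(z)=1/3+\operatorname{Re}(1/z)$. Since $E(T)$ ignores compact perturbations, no holomorphic compact perturbation of $T$ has a regular scheme on the disc either. By Corollary 3.4, three is the smallest degree at which this can happen.

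The phenomenon is not confined to bounded problems. If $\Lambda$ is closed and densely defined with compact inverse, then $T(z)\Lambda$ has a fixed domain and a compact inverse for every $z$. The proof of Theorem 4.2 applies to it unchanged.

### 4.3. Example 3: A quadratic problem that needs two spaces

The freedom to use different trial and test spaces in Theorem 3.1 is essential.

**Theorem 4.3.** *The quadratic operator polynomial $T(z)=(I+zN_2)(I+zN_3)$ is invertible for every $z\in\mathbb C$ and has a regular scheme on every compact set. However, its Galerkin discretization on any nonzero finite-dimensional subspace has an eigenvalue in the disc $|z+2|\le2$.*

*Proof.* The first sentence follows from nilpotency and Corollary 3.4. Since $T(0)=I$ and $T'(0)=I-N_1$, a Galerkin discretization of size $n$ has $T_n(0)=I$ and $\operatorname{Re}\operatorname{Trace}T_n'(0)\ge n/2$. It has at most $2n$ eigenvalues, and they satisfy $\sum_j\operatorname{Re}(1/\lambda_j)\le-n/2$. One of them has $\operatorname{Re}(1/\lambda_j)\le-1/4$, and so lies in the stated disc. ∎

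## 5. Conclusion

On a compact set where a holomorphic NEP is Fredholm of index zero, there are two possibilities. Either every convergent sequence of approximation spaces can be enlarged to a regular scheme by a bounded factor in dimension, or no regular scheme exists. Quadratic and elliptic problems are of the first kind. For the cubic problem in Section 4.2, no linear discretization avoids pollution, so one must reformulate the problem or use methods such as those of [4, 5].

The repair is an existence result. It uses an approximate inverse, its constants depend on $K$, and the added basis functions need not be local. Finding sparse versions for differential equations is a natural next step. We also leave open a criterion for regular Galerkin schemes, and whether condition (b) can fail for connected $\Omega$ when the functions in $E(T)$ do not parametrize an algebraic curve.

## References

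[1] J. Backelin and J. Herzog, *On Ulrich-modules over hypersurface rings*, in Commutative Algebra, MSRI Publ. 15, Springer, 1989, pp. 63–68.

[2] H. Bart, T. Ehrhardt, and B. Silbermann, *Logarithmic residues in Banach algebras*, Integral Equations Operator Theory, 19 (1994), pp. 135–152.

[3] S. Bögli, M. Marletta, and C. Tretter, *The essential numerical range for unbounded linear operators*, J. Funct. Anal., 279 (2020), 108509.

[4] M. J. Colbrook and C. Drysdale, *Universal methods for nonlinear spectral problems*, arXiv:2504.17012, 2025.

[5] M. J. Colbrook and A. Townsend, *Avoiding discretization issues for nonlinear eigenvalue problems*, arXiv:2305.01691, 2023.

[6] L. Demkowicz and J. Gopalakrishnan, *A class of discontinuous Petrov–Galerkin methods. II. Optimal test functions*, Numer. Methods Partial Differential Equations, 27 (2011), pp. 70–105.

[7] B. Fabre, *Sur l'intersection d'une surface de Riemann avec des hypersurfaces algébriques*, C. R. Acad. Sci. Paris Sér. I Math., 322 (1996), pp. 371–376.

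[8] C. K. Fong and A. R. Sourour, *Sums and products of quasi-nilpotent operators*, Proc. Roy. Soc. Edinburgh Sect. A, 99 (1984), pp. 193–200.

[9] F. Forstnerič, *Stein Manifolds and Holomorphic Mappings*, 2nd ed., Springer, 2017.

[10] M. Halla, *Galerkin approximation of holomorphic eigenvalue problems: weak T-coercivity and T-compatibility*, Numer. Math., 148 (2021), pp. 387–407.

[11] F. R. Harvey and H. B. Lawson, Jr., *Projective hulls and the projective Gelfand transform*, Asian J. Math., 10 (2006), pp. 607–646.

[12] G. Higman, *The units of group-rings*, Proc. London Math. Soc. (2), 46 (1940), pp. 231–248.

[13] O. Karma, *Approximation in eigenvalue problems for holomorphic Fredholm operator functions I, II*, Numer. Funct. Anal. Optim., 17 (1996), pp. 365–387 and 389–408.

[14] C. Pearcy and D. Topping, *Sums of small numbers of idempotents*, Michigan Math. J., 14 (1967), pp. 453–465.

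[15] A. Pokrzywa, *Method of orthogonal projections and approximation of the spectrum of a bounded operator I, II*, Studia Math., 65 (1979), pp. 21–29, and 70 (1981), pp. 1–9.

[16] M. Rosenlicht, *Generalized Jacobian varieties*, Ann. of Math. (2), 59 (1954), pp. 505–530.

[17] J. G. Stampfli, *Compact perturbations, normal eigenvalues and a problem of Salinas*, J. London Math. Soc. (2), 9 (1974), pp. 165–175.

[18] G. Stolzenberg, *Uniform approximation on smooth curves*, Acta Math., 115 (1966), pp. 185–198.

[19] E. L. Stout, *Polynomial Convexity*, Birkhäuser, 2007.

[20] G. Vainikko, *Funktionalanalysis der Diskretisierungsmethoden*, Teubner, 1976.
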